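# THE GENERALIZED MAXIMUM PRINCIPLE WITH A VARIABLE RATE OF DISCOUNT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Brock and Dechert studied exponentially discounted problems with one state variable that are concave in the control but not in the state. They showed that an optimal costate is the largest or the smallest of the candidates satisfying the Euler and transversality conditions, so that at most two paths are optimal. We determine how much of this survives for a smooth, integrable discount function with a positive rate of discount, assuming commitment, interior paths and costly investment. The principle separates into two halves. The half for initially rising paths holds in all such problems if and only if the discount rate is nonincreasing. The half for initially falling paths holds if and only if the rate is nondecreasing.

For every non-exponential discount function in this class and every $k$, we construct a smooth Ramsey economy with convex-concave production that has at least $k$ optimal paths from one initial stock. We construct another in which every optimal costate has at least $k$ candidates on each side of it.

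## I. Introduction

When returns to scale are increasing over some range, many paths from the same initial stock may satisfy the necessary conditions for an optimum. The standard example is the growth model of Skiba [15], analyzed further by Dechert and Nishimura [6] and by Akao, Kamihigashi and Nishimura [1]. The Generalized Maximum Principle of Brock and Dechert [3] says that only two of these paths need to be examined, those with the extreme initial costates. Its proof rests on Skiba's identity, by which the value of a candidate is its initial Hamiltonian divided by the discount rate.

The identity is lost when the discount rate varies. This happens for a firm facing a term structure that is not flat, for a planner who aggregates households of unequal patience, and for a hyperbolic discounter. At the end of their section II, Brock and Dechert state that the bound of two optimal paths also applies to infinite horizon integrands that depend on time. Our examples show that, read literally, this is incorrect even when time enters only through discounting. Under any non-exponential discount function of the class considered here, Skiba's model admits no finite bound at all.

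Half of the principle can nevertheless be saved. Suppose that investment is costly and that the discount rate is nonincreasing, which is Prelec's [13] decreasing impatience. Then an optimal candidate that starts upward has the largest costate of all candidates. A nondecreasing rate gives the corresponding statement for paths that start downward, and neither hypothesis on the rate can be weakened. Thus under hyperbolic discounting a Skiba economy with bounded utility has at most one optimal path that begins by accumulating, but it can have arbitrarily many that begin by running capital down.

Among related results, Hartl [8] proves that optimal paths are monotone when the rate is constant. Amir, Mirman and Perkins [2] and Quah and Strulovici [14] compare optimal decisions across degrees of patience, whereas we compare the candidates of a single problem. Our planner commits in the sense of Strotz [17], so the multiplicity found here differs from the indeterminacy of equilibria without commitment in Ekeland and Lazrak [7]. We know of no earlier extension of the principle to a variable rate.

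Section II gives the one-sided principle. Section III gives the examples and the resulting characterization. All proofs are collected in section IV.

## II. The One-Sided Principle

The problem is to maximize

$$J(x)=\int_0^\infty D(t)f(x,\dot x)\,dt,\qquad x(0)=x_0. \tag{1}$$

A *discount function* is a positive $C^\infty$ function $D$ on $[0,\infty)$ with $D(0)=1$ and

$$\rho(t)=-D'(t)/D(t)>0,\qquad A(t)=\int_t^\infty D(s)\,ds<\infty .$$

The integrand $f(x,v)$ is $C^3$ on an open set $\Delta\subset\mathbb R^2$ whose sections at fixed $x$ are intervals. We assume $f_{vv}<0$ and $f_v<0$. The second inequality says that investment is costly. No concavity in $x$ is assumed.

A *path* is a piecewise $C^1$ function with $(x(t),\dot x(t\pm))\in\Delta$ for which the integral in (1) converges. Unlike [3], we do not treat paths that reach a boundary in finite time.

Define the costate $p=-f_v(x,\dot x)$ and the Hamiltonian $H(x,p)=\sup_v\{f(x,v)+pv\}$. The costate increases with $\dot x$, and $H$ is strictly convex in the costate, with $H_p=\dot x$. By the classical necessary conditions, an optimal path is $C^2$ and solves the Euler equation

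$$\dot p=\rho(t)p-f_x(x,\dot x). \tag{2}$$

A solution of (2) is determined by its state and velocity at any one date, and along it

$$dH/dt=\rho\,p\,\dot x. \tag{3}$$

A *candidate* is a $C^2$ path that satisfies (2) and the transversality condition

$$\lim_{t\to\infty}A(t)H(x(t),p(t))=0. \tag{4}$$

For $D=e^{-rt}$ this is Michel's condition [11], which is the one used in [3]. Let $P(x_0)$ be the set of initial costates of candidates.

**Lemma 1:** An optimal path along which $f$ is bounded is a candidate.

Optimal paths need not be monotone when the rate varies. With a monotone rate they turn at most once.

**Lemma 2:** Let $x$ be an optimal candidate.

(a) If $\rho$ is nonincreasing and $\dot x(s)\ge0$, then $\dot x(t)\ge0$ for all $t\ge s$.

(b) If $\rho$ is nondecreasing and $\dot x(s)\le0$, then $\dot x(t)\le0$ for all $t\ge s$.

**Theorem 1** (One-Sided Maximum Principle): Let $x^*$ be an optimal candidate with initial costate $p^*$.

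(a) If $\rho$ is nonincreasing, then $H(x_0,p)\le H(x_0,p^*)$ for all $p\in P(x_0)$ with $p>p^*$. In particular, $\dot x^*(0)\ge0$ implies $p^*=\max P(x_0)$.

(b) If $\rho$ is nondecreasing, then $H(x_0,p)\le H(x_0,p^*)$ for all $p\in P(x_0)$ with $p<p^*$. In particular, $\dot x^*(0)\le0$ implies $p^*=\min P(x_0)$.

When the rate is constant both parts apply, and together they give the principle of Brock and Dechert.

## III. The Limits of the Principle

**Ramsey Growth**

By a *utility* we mean a bounded continuous function $u$ on $[0,\infty)$ that is $C^\infty$ on $(0,\infty)$, with $u'>0$, $u''<0$ and $u'(0)=\infty$. A *Skiba economy* is problem (1) with

$$f(x,v)=u(F(x)-v),\qquad \Delta=\{x>0,\ v<F(x)\}.$$

Here $F$ is bounded and $C^\infty$ on $[0,\infty)$, with $F(0)=0$ and $F'>0$. Its second derivative is positive below some point $x_I>0$ and negative above it. By Lemma 1, every optimal path of a Skiba economy is a candidate.

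**Theorem 2:** Let $D$ be any discount function that is not exponential, and let $k\ge1$.

(i) There are a Skiba economy and a stock $x_0$ from which at least $k$ paths are optimal.

(ii) There are a Skiba economy and a stock $x_0$ such that an optimal path exists, and every optimal initial costate has at least $k$ elements of $P(x_0)$ above it and at least $k$ below it.

If $\rho'>0$ at some date, both examples can be chosen so that every optimal path has $\dot x(0)>0$.

Part (ii) shows that examining a fixed number of the highest and lowest candidates can miss every optimum. The technologies in these examples are tailored to $D$, and the utilities are close to piecewise linear. We make no claim about particular parametric families.

**Liquidation of a Firm**

A *liquidation problem* is problem (1) with

$$f(x,v)=R(x)+u(-\delta x-v),\qquad \Delta=\{x>0,\ v<-\delta x\},$$

where $\delta>0$, $u$ is a utility, and the revenue $R$ is smooth, bounded, Lipschitz and nondecreasing. This is the adjustment cost model of [3] for a firm that can only sell capital. All of its paths are decreasing.

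**Theorem 3:** If $\rho'<0$ at some date, then (i) and (ii) of Theorem 2 hold for every $k$ with liquidation problems in place of Skiba economies.

**The Characterization**

**Theorem 4:** Fix a discount function. The conclusion of Theorem 1(a) holds for all problems of section II if and only if $\rho$ is nonincreasing. The conclusion of Theorem 1(b) holds for all of them if and only if $\rho$ is nondecreasing. Moreover, the following are equivalent:

1. $D$ is exponential.
2. In every Skiba economy, at most two paths are optimal from each stock.
3. The number of optimal paths from a stock is bounded over all Skiba economies.
4. In every Skiba economy, whenever an optimal path from $x_0$ exists, some optimal costate is $\max P(x_0)$ or $\min P(x_0)$.

**The Source of the Multiplicity**

Each example is close to a problem of timing. Capital drifts along a curve $X(t)$ until the agent moves it to a target $Y(t)$ by a fast, a sale or a feast. Making the whole move at date $t$ is worth $\Phi(t)$. The derivative $\Phi'(t)$ vanishes when the average return on the capital between $X(t)$ and $Y(t)$ equals $\rho(t)$.

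When $\rho$ varies, a convex technology can keep these two rates equal over an interval of dates. A small perturbation then gives $\Phi$ any number of peaks. The next lemma shows that increasing returns make it unprofitable to spread the move over several dates.

**Lemma 3:** Let $X,Y$ be continuous on $[0,T]$ and let $G(t,x)$ be continuous. Suppose that for $t<T$ the function $G(t,\cdot)$ is convex but not affine between $X(t)$ and $Y(t)$, and that $\Phi'=G(t,X)-G(t,Y)$. For nondecreasing $\mu:[0,T]\to[0,1]$ put

$$\Psi(\mu)=\Phi(T)+\int_0^T\big[G(t,X+\mu(Y-X))-G(t,X)\big]dt. \tag{5}$$

Then $\Psi(\mu)\le\max\Phi$. If $\Psi(\mu_n)\to\max\Phi$, then a subsequence of $\mu_n$ tends to $0$ on $[0,s)$ and to $1$ on $(s,T]$, for some maximizer $s$ of $\Phi$.

Note that if $\mu=1$ on $[\sigma,T]$, then $T$ may be replaced by $\sigma$ in (5).

## IV. Appendix

We write $w_+=\max(w,0)$ and $w_-=\max(-w,0)$.

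**LEMMA 1:** Fix $t\ge1$. Let $\zeta$ be smooth, with $\zeta=0$ on $[0,t-1]$ and $\zeta=1$ on $[t,\infty)$. Differentiate $J$ along the paths $x(s-\alpha\zeta(s))$ at $\alpha=0$.

By (2), the integral over $[0,t]$ contributes $D(t)p(t)\dot x(t)$. The remaining integral equals $\int_{t-\alpha}^\infty D(s+\alpha)f(x(s),\dot x(s))\,ds$. It can be differentiated because $f$ is bounded and $D'$ is integrable. Setting the total derivative to zero gives

$$D(t)H(x(t),p(t))=\int_t^\infty\rho Df\,ds .$$

Hence $|H|\le\sup|f|$ along the path for $t\ge1$, and (4) holds. ///

**A comparison inequality.** Replacing $f(x,v)$ by $f(-x,-v)$ reverses the signs of states and costates and preserves the Hamiltonian. It therefore suffices to prove part (a) of Lemma 2 and of Theorem 1 with the assumptions $f_v<0$ and $\rho'\le0$ replaced by

$$\rho'(t)\,p\le0\quad\text{for all $t$ and all $p$ in the range of $-f_v$.} \tag{A.1}$$

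The following is a variant of Miele's use of Green's theorem [12]. Let $z\le y$ be piecewise $C^1$ arcs in $\Delta$ on $[s,T]$, with $z(s)=y(s)$. Assign to each level $\xi$ that they cover a costate $\pi(\xi)$, bounded and piecewise continuous in $\xi$. Put $E(\xi)=H(\xi,\pi(\xi))$. Suppose that $\pi(y(t))$ is the costate of $y$, and that

$$E(y(t))-E(z(t))\ge\rho(t')\int_{z(t)}^{y(t)}\pi\,d\xi\qquad\text{for all }t'\ge t. \tag{A.2}$$

We have $f(y,\dot y)=E(y)-\pi(y)\dot y$ and $f(z,\dot z)\le E(z)-\pi(z)\dot z$. Let $e(t)\ge0$ be the slack in the last inequality plus the slack in (A.2) at $t'=t$. Integration by parts gives

$$\int_s^TD\,[f(y,\dot y)-f(z,\dot z)]\,dt=\int_s^TDe\,dt-D(T)\int_{z(T)}^{y(T)}\pi\,d\xi .$$

Now multiply (A.2) at $t=T$ by $D(t')$ and integrate over $t'\ge T$. This bounds the last term, and we obtain

$$\int_s^TD\,[f(y,\dot y)-f(z,\dot z)]\,dt\ge\int_s^TDe\,dt-A(T)\big[E(y(T))-E(z(T))\big]. \tag{A.3}$$

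We take $\pi$ from strictly monotone arcs of candidates. If such an arc passes $\xi$ at time $\tau(\xi)$, set $\pi(\xi)=p(\tau(\xi))$. By (3), $dE=\rho(\tau)\pi\,d\xi$. By (A.1), $\rho(\tau)\pi\ge\rho(t')\pi$ whenever $\tau\le t'$.

So (A.2) holds if $\tau(\xi)\le t$ for all $\xi\in[z(t),y(t)]$ and any jump of $E$ is upward. In that case the last term of (A.3) tends to zero as $T\to\infty$, because (4) implies $A(T)\max_{t\le T}|H(x(t),p(t))|\to0$.

**LEMMA 2:** If (a) fails, there is a maximal interval $(t_1,t_2)$ on which $\dot x<0$, with $\dot x(t_1)=0$.

Suppose $t_2=\infty$. Apply (A.3) from time $t_1$, with $z=x$, $y\equiv x(t_1)$ and $\pi$ taken from $x$. It shows that the path which follows $x$ until $t_1$ and then stops is also optimal. That path therefore solves (2) with the same data as $x$ at $t_1$. So it equals $x$, a contradiction.

Suppose $t_2<\infty$, so that $\dot x(t_2)=0$. We use the velocity as a test function, a familiar device (compare [4]). The second variation

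$$Q(h)=\int D\,(f_{xx}h^2+2f_{xv}h\dot h+f_{vv}\dot h^2)\,dt$$

is nonpositive for compactly supported piecewise $C^1$ functions with $h(0)=0$. Let $h=\dot x$ on $[t_1,t_2]$ and $h=0$ elsewhere. Put $m=-\dot p=f_{xv}\dot x+f_{vv}\ddot x$. Differentiating (2) gives

$$(Dm)'=D(f_{xx}\dot x+f_{xv}\ddot x)-D\rho'p .$$

Hence

$$Q(h)=\big[Dm\dot x\big]_{t_1}^{t_2}+\int_{t_1}^{t_2}D\rho'p\,\dot x\,dt\ge0 .$$

Thus $h$ maximizes $Q$, and so it solves the linear Jacobi equation on $(t_1,\infty)$. Since it vanishes after $t_2$, it vanishes identically, which is again a contradiction. ///

**THEOREM 1:** Suppose a candidate has initial costate $p>p^*$ with $H(x_0,p)>H(x_0,p^*)$. Its initial velocity exceeds $\dot x^*(0)$, and it is positive by the convexity of $H$. Let $y$ be the path that follows this candidate until its velocity first vanishes, if it ever does, and is constant afterwards. Let $\sigma\le\infty$ be the first positive time at which $y=x^*$. Then $x^*<y$ on $(0,\sigma)$.

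For $\xi\ge x_0$, take $\pi$ from the rising arc of $y$. If $\dot x^*(0)<0$, take $\pi$ for $\xi<x_0$ from the initial falling arc of $x^*$. By Lemma 2 this defines $\pi$ on $[x^*(t),y(t)]$ for every finite $t\le\sigma$, and $\tau\le t$ there. The only possible jump of $E$ is at $x_0$, and it equals $H(x_0,p)-H(x_0,p^*)>0$. So (A.3) applies with $z=x^*$.

Moreover $e(t)>0$ for small $t>0$. If $\dot x^*(0)<0$, this follows from the jump. Otherwise it follows from $\dot x^*(0)\ne\dot y(0)$ and strict concavity in $v$.

If $\sigma<\infty$, take $T=\sigma$ in (A.3). Following $y$ until $\sigma$ and $x^*$ afterwards is then strictly better than $x^*$. If $\sigma=\infty$, letting $T\to\infty$ gives $J(y)>J(x^*)$. Both contradict optimality.

Finally, if $\dot x^*(0)\ge0$, then $H(x_0,\cdot)$ is strictly increasing above $p^*$. So $P(x_0)$ has no element above $p^*$. ///

**LEMMA 3:** Let

$$\Pi(t,\mu)=(1-\mu)G(t,X)+\mu G(t,Y)-G(t,X+\mu(Y-X)).$$

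This is nonnegative, and it is positive for $t<T$ and $0<\mu<1$. Regard $\mu$ as the distribution function of a probability on $[0,T]$. Then

$$\Psi(\mu)=\Phi(T)-\int_0^T\mu\Phi'\,dt-\int_0^T\Pi\,dt=\int\Phi\,d\mu-\int_0^T\Pi\,dt\le\max\Phi .$$

Equality forces $\mu\in\{0,1\}$ almost everywhere, with the step at a maximizer of $\Phi$. Helly's selection theorem and dominated convergence give the statement about sequences. ///

**Programs.** Both models of section III have the form $f=R(x)+u(F(x)-v)$, with either $R=0$ or $F=-\delta x$. To obtain compactness we allow capital to be wasted. A *program* is a pair of nonnegative measurable functions $(x,c)$, with $x$ locally bounded, $c$ locally integrable and $x(0)=x_0$, for which

$$\omega(t)=x_0-x(t)+\int_0^t(F(x)-c)\,ds$$

is nondecreasing. Its value is $J=\int_0^\infty D[R(x)+u(c)]\,dt$. Every path is a program, and the stock of a program can only jump downward.

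**Lemma 4:** (a) Fix $u$ and $x_0$, and let $(x_j,c_j)$ be programs for technologies $F_j\to F$ and $R_j\to R$, with uniform convergence. Then a subsequence of the $x_j$ converges pointwise to the stock of a program for $(F,R)$ whose value is at least $\limsup J_j$.

(b) Suppose that a program is at least as good as every program whose stock is uniformly close to its own on $[0,T]$. Then it is a candidate.

*Proof.* (a) Pass to a subsequence along which the values tend to the upper limit. If $M\ge0$ bounds the $F_j$ above, then $x_j(t)-Mt$ is nonincreasing and $\int_0^tc_j\le x_0+Mt$. Helly's theorem gives a pointwise limit $x$.

Komlós' theorem [10] states that a sequence bounded in $L^1$ of a finite measure has a subsequence whose Cesàro means converge almost everywhere. Apply it to the $c_j$ with the measure $e^{-t}dt$, and call the limit $c$. Fatou's lemma shows that $(x,c)$ is a program. The concavity of $u$ and dominated convergence give the bound on its value.

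(b) Let $K=1+\operatorname{Lip}F$. For small $\alpha>0$, let $y\ge0$ solve $y(t)=\alpha\omega(t)-K\int_0^ty$. Then $(x+y,c+y)$ is a program, and it is strictly better unless $\omega\equiv0$. So $\dot x=F(x)-c$.

Also $c$ is not almost everywhere zero. If it were, consuming $\alpha$ on $[0,1]$ would lose $O(\alpha)$ in revenue and gain more than that in utility, since $u'(0)=\infty$.

Let $t_*\le\infty$ be the first zero of $x$. After $t_*$ we have $x=c=0$. For $t'<t_*$, apply the maximum principle for integrable controls [5, Theorem 22.26] on $[0,t']$ with fixed endpoints. It gives $\lambda_0\in\{0,1\}$ and a solution of

$$\dot\lambda=-F'(x)\lambda-\lambda_0DR'(x),$$

not both zero, such that $c(t)$ maximizes $\lambda_0Du(c)-\lambda c$ over $c\ge0$ for almost every $t$. If $\lambda_0=0$, then $c=0$ on $[0,t']$, which is false for $t'$ near $t_*$. So $Du'(c)=\lambda$. Hence $c$ is positive and smooth, and (2) holds, on $[0,t_*)$.

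If $t_*<\infty$, lower $c$ by $\alpha$ on $[0,t_*/2]$. This costs $O(\alpha)$ and finances consumption proportional to $\alpha$ on $[t_*,t_*+1]$, which is an improvement. So $t_*=\infty$. The proof of Lemma 1 now gives (4). ///

**The common part of the constructions.** Each construction uses dates $0\le t_0<t_1<\dots<t_k<T$ and smooth functions $0\le\beta_i\le1$. The $\beta_i$ have disjoint compact supports in $(t_0,T)$, and $\beta_i=1$ only at $t_i$. For a small parameter $a\in\mathbb R^k$ we produce data as in Lemma 3 with

$$\Phi\le\Phi_*\ \text{ on }[0,t_0],\qquad \Phi=\Phi_*+\sum_ia_i\beta_i\ \text{ on }[t_0,T], \tag{A.4}$$

where $\Phi_*$ is a constant.

We first fix $t_0$, $T$ and the technology for $a=0$, and then choose the $\beta_i$. Changing $a$ alters the technology only on a compact interval $I$ where its first and second derivatives are positive. We choose $\varepsilon>0$ so small that all the strict derivative inequalities used below persist for $a\in[\varepsilon,2\varepsilon]^k$.

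Smooth problems $\mathcal E(n,a)$ are obtained as follows. We approximate the derivative of the technology for $a=0$ in $L^1$, leaving it unchanged on $I$, by a smooth positive function whose slope is first positive and then negative. We then add back the change due to $a$. We approximate a bounded, nondecreasing, piecewise linear concave function by a utility, by rounding its corners and adding a small multiple of $1-e^{-\sqrt c}$. For fixed $n$, only the technology depends on $a$, and it does so continuously in the uniform norm.

Let $d(y,z)=\int_0^T\min(1,|y-z|)\,dt$. Each construction also specifies a nondecreasing 1-Lipschitz truncation $x\mapsto\hat x$, independent of $a$, and functions $\chi_1^a,\dots,\chi_k^a$ on $[0,T]$. These functions are at positive distance from one another, pointwise monotone in $i$, and $d$-continuous in $a$. We shall verify two properties along any sequence $n\to\infty$ with $a_n\to a$ in $[\varepsilon,2\varepsilon]^k$.

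(A) For each $i$ there are programs of $\mathcal E(n,a_n)$ with $\hat x\to\chi_i^a$ and $\liminf J\ge\Phi_*+a_i$.

(B) Any programs of $\mathcal E(n,a_n)$ with $\liminf J\ge\Phi_*+\max_ja_j$ have a subsequence along which $\hat x\to\chi^a_i$, for some $i$ with $a_i=\max_ja_j$.

**Lemma 5:** Assume (A) and (B). For every large $n$, some $\mathcal E(n,a)$ has at least $k$ optimal paths. Also, for each $i$, some $\mathcal E(n,a)$ has $k$ candidates with initial costates $p_1,\dots,p_k$ in strictly monotone order, such that $p_i$ is optimal and the order is preserved when $p_i$ is replaced by any optimal costate.

*Proof.* Write $\chi_i$ for $\chi_i^a$ at $a=(\varepsilon,\dots,\varepsilon)$. Choose $\gamma>0$ with $d(\chi_i,\chi_j)>6\gamma$ for $i\ne j$. Call a program *good* if $J\ge\Phi_*+\varepsilon-\eta$.

For $\eta>0$ small, $n$ large and $a\in[\varepsilon,\varepsilon+\eta]^k$, every good program has $\hat x$ within $\gamma$ of some $\chi_i$. Otherwise a sequence of exceptions would contradict (B) at $(\varepsilon,\dots,\varepsilon)$. Shrink $\eta$ so that also $d(\chi_i^a,\chi_i)<\gamma$, and restrict $a$ to the simplex

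$$\Sigma=\Big\{a:\ a_i\ge\varepsilon,\ \sum_i(a_i-\varepsilon)=\eta\Big\}.$$

Let $U_i$ be the set of programs with $d(\hat x,\chi_i)\le3\gamma$. These sets are disjoint. By (A) and the compactness of $\Sigma$, each contains a good program when $n$ is large. By Lemma 4(a), $J$ has a maximizer $x_i$ on $U_i$. It is good, so $d(\hat x_i,\chi_i)\le\gamma$, and by Lemma 4(b) it is a candidate. The best of the $x_i$ is optimal, and every optimal program is a maximizer on some $U_i$. In particular, optimal programs and optimal paths coincide.

To order the costates we use the usual lattice argument [18]. Suppose $\chi_i\le\chi_j$ with $i\ne j$. Then $\min(x_i,x_j)\in U_i$ and $\max(x_i,x_j)\in U_j$, and their values sum to $J(x_i)+J(x_j)$. So $\max(x_i,x_j)$ is a maximizer on $U_j$ and solves (2). If $x_i>x_j$ anywhere, it would agree with $x_i$ on an interval and hence everywhere, which is impossible. Therefore $x_i\le x_j$. Since these are distinct solutions of (2), $p_i<p_j$. This holds for every choice of maximizers.

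On $\Sigma$ we have $\max_ja_j\ge\varepsilon+\eta/k$. Hence by (A) and (B), for large $n$, the set $U_i$ contains an optimal program only if $a_i>\varepsilon$. Taking $a$ to be the $i$th vertex of $\Sigma$ proves the second assertion.

For the first assertion, fix $n$ and let $C_i$ be the set of $a\in\Sigma$ for which $U_i$ contains an optimal program. The optimal value is lower semicontinuous in $a$. Indeed, an optimal stock is positive, so its consumption plan, cut off at a distant date, remains feasible for nearby $a$. With Lemma 4(a), this shows that $C_i$ is closed.

The Knaster–Kuratowski–Mazurkiewicz lemma [9] states that closed sets $C_1,\dots,C_k$ have a common point if each face of the simplex is covered by the sets indexed by its vertices. We have just checked these hypotheses. At a common point, all $k$ of the $x_i$ are optimal. ///

Lemma 5 gives conclusion (i) of Theorems 2 and 3. Applied with $2k+1$ dates and the middle index, it gives (ii). It remains to supply the constructions. In verifying (A) and (B), the symbols $X,Y,G,\Phi$ and the unsmoothed technology refer to the limit $a$, and $o(1)$ refers to $n\to\infty$.

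**THEOREM 2, when $\rho'(T)>0$ for some $T>0$:** Here the agent fasts in order to reach a threshold beyond which utility is $1$ forever. We measure capital by its signed distance $z$ from the threshold.

Set $Y=0$ and $\Phi_*=A(T)$. On $[t_0,T]$ define $\Phi$ by (A.4), and define $X$ and $\phi$ by

$$\Phi=A+DX,\qquad \phi(X(t))=\dot X(t).$$

For $a=0$ we have $X(T)=0$, $\dot X=1+\rho X$ and

$$\phi'(X(t))=\rho+\rho'X/\dot X .$$

At $t=T$ this equals $\rho(T)>0$ and has time derivative $2\rho'(T)>0$. So $\phi,\phi',\phi''>0$ on $[X(t_0),0]$ if $t_0$ is near $T$.

Extend $\phi$ by the constant $v_0=\dot X(t_0)$ on the left and by $1$ on the right. Extend $X$ to $[0,t_0]$ with slope $v_0$, and put $\Phi=A+DX$ there. For $t\le t_0$,

$$\Phi_*-\Phi(t)=\int_t^{t_0}[D(t)-D(s)]\,ds+|X(t_0)|\,\big[D(t)-D(t_0)-\rho(t_0)D(t)(t_0-t)\big].$$

The integral is at least $\frac12(t_0-t)^2\min_{[0,T]}|D'|$. The last bracket is $O((t_0-t)^2)$, uniformly in $t_0\le T$. Since $X(t_0)\to0$ as $t_0\to T$, (A.4) holds for $t_0$ near $T$. The hypotheses of Lemma 3 hold with $G=D(t)[\phi(z)-\rho(t)z]$.

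Let $\phi_n$ on $[-n^2,\infty)$ be smooth, bounded, increasing, and first strictly convex and then strictly concave. We obtain it by smoothing $\phi(z)+z/n$ to within $1/n$ on $[-n^2,0]$, and continuing it so steeply that $\phi_n(1/n)\ge n^3$. Put $\bar c_n=-\phi_n(-n^2)=n+O(1)$. The Skiba economy $\mathcal E(n,a)$ has

$$F(x)=\bar c_n+\phi_n(x-n^2),\qquad x_0=n^2+X(0),$$

and a utility with

$$\big|u(\bar c_n+b)-\min\{b,\ b/n^3,\ 1\}\big|\le1/n\qquad\text{for }b\ge-\bar c_n .$$

Write $z=x-n^2$, $b=c-\bar c_n$ and $\hat x=\min(z,0)$. Let $\chi_i^a$ equal $X$ before $t_i$ and $0$ afterwards.

*Proof of (A).* Take $b=0$ until $t_i$, then $c=0$ until $z=1/n$, and then hold $z$ constant. The fast lasts a time $O(1/n)$ and costs at most $D(t_i)|X(t_i)|+o(1)$. So $\liminf J\ge A(t_i)+D(t_i)X(t_i)=\Phi(t_i)$.

*Proof of (B).* Since $u\le1-b_-+1/n$, the integrals $\int_0^Tb_-$ are bounded. The function $\hat x\ge-n^2$ has nonpositive singular part. Almost everywhere, its derivative is at most $2-b$ where $z<0$ and is zero elsewhere. Hence the integral of $b_+$ over $\{t\le T:z<0\}$ is at most $n^2+O(1)$, and it contributes $o(1)$ to utility. Thus

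$$J\le A(T)+\int_0^TD\,(\mathbf 1_{z\ge0}-b_-)\,dt+o(1). \tag{A.5}$$

Let $y$ solve $\dot y=\phi(y)+b_-$ with $y(0)=X(0)$. Then $\dot y\ge v_0$, the difference $y-X$ is nonnegative and nondecreasing, and $y$ reaches $0$ at a time $\sigma\le T$. Put $\mu=(y-X)/|X|$ before $\sigma$ and $\mu=1$ from $\sigma$ on. This function is nondecreasing.

Let $\sigma'$ be the smaller of $T$ and $\inf\{t:z(t)\ge0\}$. The function $\phi$ is nondecreasing and Lipschitz, and $\phi_n\le\phi+o(1)$ on $z\le0$. Gronwall's inequality therefore gives

$$z(t)\le y(t)+o(1),\qquad (z-y)(t)\le(z-y)(s)+o(1)\qquad(s\le t\le\sigma'). \tag{A.6}$$

If $\sigma'<T$, then $z(\sigma')\ge0$, because $z$ only jumps downward. In either case $\sigma'\ge\sigma-o(1)$.

Substituting $b_-=\dot y-\phi(y)$ and integrating by parts gives

$$A(\sigma)-\int_0^\sigma Db_-\,dt=\Phi(\sigma)+\int_0^\sigma[G(t,y)-G(t,X)]\,dt=\Psi(\mu).$$

So (A.5) yields

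$$J\le\Psi(\mu)-\int_\sigma^TD\,(\mathbf 1_{z<0}+b_-)\,dt+o(1).$$

By Lemma 3 the last integral tends to zero. Also, along a subsequence, $\mu$ tends to the step at some $t_i$ with $a_i$ maximal. It follows that $y\to X$ on $[0,t_i)$ and, since $\dot y\ge v_0$, that $\sigma\to t_i$.

The vanishing integral now shows that $\hat x\to0$ in measure on $[t_i,T]$, that $\sigma'\to t_i$, and that $y(\sigma')\le o(1)$. Using (A.6), with $t=\sigma'$ in its second inequality, we get $z-y\to0$ on $[0,t_i)$. This proves (B).

*The initial direction.* Suppose that optimal paths with $\dot x(0)\le0$ exist for arbitrarily large $n$. Pass to a subsequence with $a_n\to a$. By (A), the argument above applies to these paths. Since $y$ develops a jump, $b\le-1$ at some date in $[0,T]$, and there $p=u'(c)\ge1-2/n$. By (2), $Dp$ is decreasing, so $p(0)\ge D(T)/2$.

But $\dot x(0)\le0$ implies $b(0)\ge v_0/2$ for large $n$. The concavity of $u$ then gives $p(0)\to0$, a contradiction.

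**THEOREM 2, when $\rho$ is nonincreasing and not constant:** Here the agent consumes at rate $1$, feasts once, and then lives on a reserve.

Write $\rho_0=\rho(0)$ and $\kappa(s)=\rho_0/\rho(s)$. There is a date $S$ with

$$\kappa(S)>1,\qquad\kappa'(S)<\rho_0(\kappa(S)-1).$$

Otherwise $\kappa$ would grow exponentially, $\rho$ would be integrable, and $D$ would not tend to zero. From now on $\kappa$ denotes $\kappa(S)$.

Put $L=1/D(S)$, and define $\theta(t)$ by $LD(\theta(t))=D(t)$. Then $\dot\theta=\rho(t)/\rho(\theta)$, so

$$\theta(0)=S,\qquad\dot\theta(0)=\kappa,\qquad\ddot\theta(0)<\rho_0\kappa(\kappa-1).$$

Let $K=2\rho_0\kappa$, and fix $s_0\in(0,S)$ with $LD(s_0)>e^{Ks_0}$.

Take $t_0=0$ and a small $T<s_0$. Set $Y=\theta(t)-t$ and $\Phi_*=L\int_0^{\theta(T)}D$. With $\Phi$ given by (A.4), define $X$ and $F$ by

$$\Phi(t)=L\int_0^{\theta(t)}D\,ds+D(t)\,(X(t)-Y(t)),\qquad F(X(t))=1+\dot X(t).$$

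Let $g=X-Y$. For $a=0$ we have $g(T)=0$, $\dot g=\rho g-\dot\theta$, $F(X)=\rho g$ and

$$F'(X(t))=\frac{\rho\dot\theta-(\rho'+\rho^2)g}{1-\rho g}.$$

As $T\to0$, this tends to $\rho_0\kappa$ uniformly on $[0,T]$, and its time derivative tends to

$$2\rho'(0)\kappa+\rho_0\ddot\theta(0)-\rho_0^2\kappa(\kappa-1)<0 .$$

So for small $T$ we have $\dot X<0<\dot Y$. On $[x_1,x_0]=[X(T),X(0)]$ we also have $0<F'<K$ and $F''>0$.

Extend $F$ by $0$ below $x_1$ and by a constant above $x_0$. Then $\sup F$, $x_0-x_1$ and $x_0-S$ are all $O(T)$. Since $Y\le x_1$, we have $F(Y)=0$, and the hypotheses of Lemma 3 hold with $G=D(t)[F(x)-\rho(t)x]$.

Let $\bar u(c)=\min\{Lc,\ L+c-1\}$. In the Skiba economy $\mathcal E(n,a)$, the technology $F_n$ is within $1/n$ of $F$, and the utility is within $1/n$ of $\min(\bar u,n)$. Put $\hat x=\max(x,x_1)$. Let $\chi_i^a$ equal $X$ before $t_i$ and $x_1$ afterwards.

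*Proof of (A).* Take $c=1$ until $t_i$, then $c=n$ until $x=Y(t_i)$, then $c=1$ for a time $Y(t_i)$, and then $c=0$. This is feasible because $F_n\ge0$, and its value tends to $\Phi(t_i)$.

*Proof of (B).* For $t\ge s$ and $c\ge0$,

$$D(t)\bar u(c)\le\min\{D(s),LD(t)\}\,c+(LD(t)-D(s))_+ . \tag{A.7}$$

The coefficient of $c$ is nonincreasing in $t$, and $\int_{s_0}^t(c-F_n(x))\le x(s_0)$. Hence for any $s\le s_0$,

$$J\le\int_0^{s_0}D\bar u(c)\,dt+D(s)x(s_0)+\int_{s_0}^\infty\big[(LD-D(s))_++LDF_n(x)\big]dt+o(1). \tag{A.8}$$

Suppose $x>x_1$ throughout $[0,s_0]$. Then $\int_0^{s_0}c=O(T)+o(1)$, and (A.8) with $s=0$ gives

$$J\le L\int_0^SD\,dt-\int_0^{s_0}(LD-1)\,dt+O(T)+o(1).$$

The first term is at most $\Phi_*$, and the second integral is a positive number independent of $T$. We choose $T$ so small that this case is excluded for large $n$.

So $x\le x_1$ at some date in $[0,s_0]$. By Gronwall's inequality, $F_n(x(t))\to0$ for each $t\ge s_0$. The term in $F_n$ in (A.8) is therefore $o(1)$.

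Let $\tilde c=\max(c,1)$ and $m=\int_0^{s_0}(1-c)_+\,dt$. Let $y$ solve $\dot y=F(y)-\tilde c$ with $y(0)=x_0$. Write $F(x)-F(y)=q(t)(x-y)$, where $0\le q\le K$. Variation of constants gives

$$x(s_0)-y(s_0)\le e^{Ks_0}m-\omega(s_0)+o(1),\qquad \sup_{[0,s_0]}|x-y|\le e^{Ks_0}(m+\omega(s_0))+o(1). \tag{A.9}$$

The difference $X-y$ is nonnegative and nondecreasing, so $y$ reaches $x_1$ at a time $\sigma\le T$. After that $\dot y=-\tilde c$. Put $\mu=(X-y)/(X-Y)$ before $\sigma$ and $\mu=1$ from $\sigma$ on. This function is nondecreasing with values in $[0,1]$.

Take $s=\sigma$ in (A.8), drop the term in $F_n$, and replace $(x,c)$ by $(y,\tilde c)$. The first integral gains at least $LD(s_0)m$. By (A.9) and the choice of $s_0$, the whole expression gains at least $\nu(m+\omega(s_0))-o(1)$, for a fixed $\nu>0$. By (A.7) on $[\sigma,s_0]$, the new expression is at most

$$\int_0^\sigma D\,(L-1+\tilde c)\,dt+D(\sigma)y(\sigma)+\int_\sigma^\infty(LD-D(\sigma))_+\,dt .$$

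With $(X,1)$ in place of $(y,\tilde c)$, this quantity would be $\Phi(\sigma)$. Substituting $\tilde c-1=F(y)-F(X)-(\dot y-\dot X)$ and integrating by parts shows that it equals $\Psi(\mu)$. Thus

$$J\le\Psi(\mu)-\nu(m+\omega(s_0))+o(1).$$

By Lemma 3, $m+\omega(s_0)\to0$, and along a subsequence $\max(y,x_1)\to\chi_i^a$ with $a_i$ maximal. Now (A.9) gives (B).

The two cases cover every discount function that is not exponential. ///

**THEOREM 3:** Choose $0<t_0<T$ with $\rho'<0$ on $[t_0,T]$. Let $X=e^{\delta(T-t)}$, $Y=0$ and $x_0=X(0)$, and set

$$G=D(t)[R(x)-(\rho(t)+\delta)x],\qquad \Phi(t)=x_0+\int_0^tG(s,X)\,ds=\int_0^tDR(X)\,ds+D(t)X(t).$$

For $t\in[t_0,T]$ define

$$R(X(t))=(\rho+\delta)X+\sum_ia_i\beta_i'/D .$$

For $a=0$ this gives $R'(X)=\rho+\delta-\rho'/\delta>0$ and $-\delta XR''(X)=\rho'-\rho''/\delta$. So $R''>0$ there when $\delta$ is large.

On $[X(t_0),x_0]$ continue $R$ linearly, with a slope so large that $R$ is convex and $G(t,X)\ge0$ for $t\le t_0$. Above $x_0$ let $R$ be constant. On $[0,1]$ let $R$ be the positive part of its tangent at $1$, namely

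$$R(x)=\big[(\rho(T)+\delta)x-|\rho'(T)|(1-x)/\delta\big]_+ .$$

Then $R(0)=0$, (A.4) holds with $\Phi_*=\Phi(t_0)$, and Lemma 3 applies.

For large $\delta$ we also have

$$\rho(T)-|\rho'(T)|(e^{\delta s}-1)/\delta\le\rho(T+s)\qquad(s\ge0).$$

For $s\le1$ this follows from Taylor's formula, and for $s\ge1$ the left side is negative. Consequently $G(t,x)\le0$ for $t\ge T$ and $0\le x\le X(t)$.

In $\mathcal E(n,a)$ the revenue is within $1/n$ of $R$, and $u$ is within $1/n$ of $\min(c,n)$. Put $\hat x=x$. Let $\chi_i^a$ equal $X$ before $t_i$ and $0$ afterwards.

For (A), take $c=0$ until $t_i$ and then $c=n$ until the stock is exhausted.

For (B), note that $\mu=1-x/X$ is nondecreasing for every program. Integrating $c\,dt\le-dx-\delta x\,dt$ by parts, as in most rapid approach problems [16], gives

$$J\le x_0+\int_0^\infty G(t,x)\,dt+o(1)\le\Psi(\mu)+o(1).$$

Lemma 3 completes the proof. ///

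**THEOREM 4:** Sufficiency in the first two statements is Theorem 1. If $\rho'>0$ somewhere, Theorem 2 gives two optimal candidates with $\dot x(0)>0$. The larger costate has the larger Hamiltonian, so the conclusion of Theorem 1(a) fails. If $\rho'<0$ somewhere, Theorem 3 contradicts the conclusion of Theorem 1(b) in the same way.

Statement 1 implies statements 2 and 4 by Lemma 1 and Theorem 1, and statement 2 implies statement 3. By Theorem 2, each of statements 3 and 4 implies statement 1. ///
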